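\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\Ab}{\bar{\mathcal{A}}}
\newcommand{\Bb}{\bar{\mathcal{B}}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{\LARGE \bf Worst-Case Lower Bounds on Markov Chain Search\\ for Minimal Input Structural Modification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how long a Markov chain must run to make a system with $n$ states and $m$ inputs strongly structurally controllable by changing its input pattern. The Markov chain Monte Carlo algorithm of Joseph, Moothedath, and Lin has a convergence guarantee but no running time bound. We prove two unconditional worst-case lower bounds. They use zero/nonzero/arbitrary state patterns and zero/nonzero input patterns, so the search space has $2^{nm}$ elements. The first covers every search that starts from the given pattern, proposes uniformly random single-entry changes, and accepts at least those that undo a modification without harming either controllability test. This allows adaptive temperatures and penalties. Such a search needs $2^{(1/2-o(1))nm}$ steps when $m\to\infty$ and $m=o(n/\log n)$. The second covers the original chain with any penalty weight above $nm$ and any nonincreasing temperatures fixed in advance. It needs $2^{(1-o(1))nm}$ steps when $2\leq m=o(n)$, which matches a blind random walk. Both bounds apply to reaching any controllable pattern, optimal or not. In contrast, an exact optimum can be computed in time $(nm)^{O(m)}$.
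\end{abstract}
\begin{keywords}
Strong structural controllability, pattern matrices, zero forcing, simulated annealing, hitting times
\end{keywords}

\section{Introduction}
The weights of a large network are rarely known, and even the presence of some links may be in doubt. Strong structural controllability~\cite{mayeda} handles this uncertainty by requiring controllability for all weights consistent with a given pattern. When a network lacks the property, one remedy is to rewire its inputs as little as possible. We study how quickly randomized local search can find such a rewiring.

Graph-theoretic tests for strong structural controllability are well developed~\cite{chapman,trefois,weber}. For patterns with zero, nonzero, and arbitrary entries, Jia et al.~\cite{jia} showed that the property is equivalent to two color change tests. Selecting the fewest inputs is NP-hard~\cite{chapman,trefois}, and Yashashwi et al.~\cite{yashashwi} approached that problem by Markov chain Monte Carlo (MCMC). Joseph, Moothedath, and Lin~\cite{joseph} introduced the minimal input structural modification problem. They showed that their greedy algorithm can be arbitrarily poor, and proposed an MCMC algorithm whose stationary distribution concentrates on the optimal solutions at low temperature.

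That guarantee does not bound the number of steps. It leaves room for the hope that a well-chosen temperature schedule or penalty makes the algorithm fast. For other problems, such hopes have been ruled out by Sasaki and Hajek~\cite{sasaki} (matchings), Jerrum~\cite{jerrum} (cliques), and Chen et al.~\cite{chen} (independent sets). The last work is closest in scope to ours, as some of its bounds allow adaptive temperatures. We know of no such bound for structural modification. Nor can ours be deduced from hardness of the problem, which has a far faster exact algorithm. We contribute the following.
\begin{itemize}[leftmargin=0.3cm]
\item In Section~\ref{sec:problem}, we define a class of single-entry searches that contains the algorithm of~\cite{joseph} under all temperature and penalty schedules. As a baseline, Proposition~\ref{prop:exact} solves the problem exactly in time $(nm)^{O(m)}$.
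\item In Section~\ref{sec:any}, we construct a system on which every search in this class needs $2^{(1/2-o(1))nm}$ steps to reach a controllable pattern, provided $m\to\infty$ and $m=o(n/\log n)$ (Theorem~\ref{thm:any}). The construction sets the two tests against each other. Proposition~\ref{prop:one} shows that no such example exists when the tests coincide.
\item In Section~\ref{sec:cool}, we consider the chain of~\cite{joseph} with a penalty weight above $nm$ and any nonincreasing schedule fixed in advance. For $2\leq m=o(n)$, we obtain the sharp bound $2^{(1-o(1))nm}$ (Theorem~\ref{thm:cool}).
\end{itemize}
In these regimes, tuning cannot make the worst-case running time subexponential in $nm$. Our examples are specially constructed, so they do not conflict with the experiments in~\cite{joseph}.

\section{Notation and Preliminaries}\label{sec:prelim}
The entries $0$, $*$, and $?$ of a pattern matrix stand for zero, a nonzero real number, and an arbitrary real number. We call a $*$ entry a \emph{star}. A pair $(\cl{A},\cl{B})$ of $n\times n$ and $n\times m$ patterns is \emph{strongly structurally controllable} if all its realizations are controllable. The pattern $\cl{Q}(\cl{A})$ agrees with $\cl{A}$ off the diagonal. Its $i$th diagonal entry is $*$ if $\cl{A}_{ii}=0$, and $?$ otherwise.

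The \emph{color change rule} starts with all rows of a pattern white. A column can \emph{force} a white row $i$ if it has a star in row $i$ and zeros in all other white rows. Row $i$ then turns black and is called the \emph{pivot} of the column. Each column forces at most once. A set of rows is \emph{closed} if no column can force when exactly that set is black. If a closed set contains the current black rows, it also contains the next pivot. Hence, forcing in any order ends at the smallest closed set.

\begin{theorem}[\cite{jia}]\label{thm:jia}
The pair $(\cl{A},\cl{B})$ is strongly structurally controllable if and only if the color change rule colors all rows of $[\cl{A}\;\;\cl{B}]$ and all rows of $[\cl{Q}(\cl{A})\;\;\cl{B}]$.
\end{theorem}

We call these \emph{test 1} and \emph{test 2}. In each, the first $n$ columns are \emph{state columns} and the others are \emph{input columns}. A \emph{run} is a maximal sequence of forces in which an input column is used only when no state column can force. Let $X_\nu$ be the final black set of test $\nu$. Let $X_\nu(K)$ be the final black set when only the state columns and a set $K$ of input columns are used. A \emph{flip} changes one entry from $0$ to $*$ or back.

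\begin{lemma}\label{lem:nested}
If two patterns differ by one flip in a column without $?$ entries, then one of their final black sets contains the other.
\end{lemma}
\begin{proof}
Let $X$ be the final black set without that column. Only the entries of the column outside $X$ matter, and the column enlarges $X$ only if it has exactly one star there. So either the two final sets are equal, or one of them is $X$.
\end{proof}

We also use a standard fact~\cite{levin}. The simple random walk on $\{0,*\}^d$ has mean return time $2^d$. By symmetry, it reaches a given neighbor in $2^d-1$ expected steps, and hence any given vertex in at most $d2^d$ expected steps.

\section{Local Search for Structural Modification}\label{sec:problem}
Fix a system $(\Ab,\Bb)$, and call $\cl{B}$ \emph{controllable} if $(\Ab,\cl{B})$ is strongly structurally controllable. The problem of~\cite{joseph} is
\begin{equation}\label{eq:problem}
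\min_{\cl{B}\in\{0,*,?\}^{n\times m}}\dist(\cl{B},\Bb)\quad\text{s.t. $\cl{B}$ is controllable},
\end{equation}
where $\dist$ is the Hamming distance. Throughout, $N=nm$. Enumerating runs instead of patterns gives a simple baseline.

\begin{prop}\label{prop:exact}
Problem \eqref{eq:problem} can be solved, or found infeasible, in time $(N+1)^{2m}N^{O(1)}$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

From now on, $\Bb$ has no $?$ entries. The MCMC algorithm of~\cite{joseph} then moves in $\bb{B}=\{0,*\}^{n\times m}$ and uses the cost
\begin{equation}\label{eq:cost}
c(\cl{B})=\dist(\cl{B},\Bb)+\epsilon\,(2n-|X_1|-|X_2|),\qquad\epsilon>N.
\end{equation}
It starts at $\cl{B}_0=\Bb$. At step $t$, it flips a uniformly random entry of $\cl{B}_{t-1}$ and accepts the result $\cl{B}'$ with probability
\begin{equation}\label{eq:metro}
\min\{1,e^{[c(\cl{B}_{t-1})-c(\cl{B}')]/T_t}\}.
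\end{equation}
In~\cite{joseph}, the temperature $T_t$ falls geometrically in stages. Our first bound uses only one feature of this acceptance rule.

\begin{defn}\label{def:adm}
A flip is \emph{improving} if it reduces the distance to $\Bb$ and removes no row from $X_1$ or from $X_2$. An \emph{admissible search} starts at $\Bb$, proposes at each step a uniformly random flip independent of the past, and accepts every improving flip. It may decide on other flips in any way, using the system, the proposal, the history, and extra randomness.
\end{defn}

Rule \eqref{eq:metro} is admissible for all temperatures and all penalty weights $\epsilon\geq0$, even if both are chosen adaptively and the two tests are weighted differently. We write $\tau$ for the first time at which $\cl{B}_t$ is controllable. A search cannot return an optimal or approximate solution of \eqref{eq:problem} from among its iterates before time $\tau$.

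\section{Lower Bounds on the Running Time}
We first treat all admissible searches, and then sharpen the exponent for cooling schedules.

\subsection{Arbitrary Acceptance Rules}\label{sec:any}
Let $h=\lfloor(m-3)/2\rfloor$, $k=m-h$, and $\ell=n-2m-1$. Partition the states into a single state $b$ and the blocks
\begin{gather*}
P=\{p_1,\ldots,p_k\},\quad U=\{u_1,\ldots,u_k\},\\
R=\{r_1,\ldots,r_h\},\quad V=\{v_1,\ldots,v_h\},\\
D=\{d_1,\ldots,d_\ell\}.
\end{gather*}
Table~\ref{tab:A} defines $\Ab$. The pattern $\Bb$ has stars throughout the rows of $D$ and zeros elsewhere.

\begin{table}[t]
\caption{The pattern $\Ab$. Unlisted entries are zero, and $d_{\ell+1}=d_1$.}
\label{tab:A}
\centering
\begin{tabular}{l|l|l}
Column & Rows with $*$ & Rows with $?$\\\hline
$p_1$ & $b$ & none\\
$p_2$ & none & all of $R$\\
$p_3$ & $d_1$ & $r_h$, $b$\\
$p_i$, $i\geq4$ & $d_1$ & $v_{\min\{i-3,h\}}$\\
$u_i$ & $u_i$, $b$ & none\\
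$r_1$ & $r_1$ & all of $P$\\
$r_i$, $i\geq2$ & $r_i$ & $r_{i-1}$\\
$v_i$ & none & none\\
$b$ & $d_1$ & $b$, $v_1$\\
$d_i$ & $d_{i+1}$ & $d_i$
\end{tabular}
\end{table}

\begin{theorem}\label{thm:any}
Let $m\geq22$ and $n\geq12m\log_2(nm)$. For the above system, \eqref{eq:problem} is feasible, and every admissible search satisfies
\begin{equation}\label{eq:any}
\Pr(\tau\leq t)\leq t\cdot2^{-(m/2-10)(n-12m\log_2(nm))}
\end{equation}
for all $t\geq1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:any}.
\end{proof}

If $m\to\infty$ and $m=o(n/\log n)$, a constant success probability thus requires $|\bb{B}|^{1/2-o(1)}$ steps. In the same regime, Proposition~\ref{prop:exact} takes time $2^{o(n)}$. Since \eqref{eq:any} is linear in $t$, dividing the steps among restarts of prescribed lengths does not evade it.

The idea is as follows. Every controllable pattern vanishes on the large block $D$, but improving flips refill these zeros unless a test depends on them. Either test can protect about half of the columns. However, unless all columns already vanish on $D$, a short sequence of improving flips makes one of the tests give up nearly all of its columns. The unprotected half must therefore be emptied at about the same time, by chance.

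This mechanism needs two different tests. The next result shows that the same is true of any example.

\begin{prop}\label{prop:one}
Suppose that $\cl{Q}(\Ab)=\Ab$, that $\Bb\in\bb{B}$, and that \eqref{eq:problem} is feasible. Then some admissible search has $\bb{E}[\tau]\leq2^nN^{O(m)}$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

\subsection{Cooling Schedules}\label{sec:cool}
The search in Proposition~\ref{prop:one} uses knowledge of a solution. Rule \eqref{eq:metro} with falling temperatures can be much slower, even when the two tests coincide.

Partition the states into $S=\{s_1,\ldots,s_m\}$ and $D=\{d_1,\ldots,d_{n-m}\}$. Let every diagonal entry of $\Ab$ be $?$. Column $s_1$ has $?$ throughout $S$ and a star in row $d_1$. Column $d_i$ has a star in row $d_{i+1}$, with indices taken cyclically. All other entries of $\Ab$ are zero, and all entries of $\Bb$ are stars. One dedicated input for each state of $S$ makes the system controllable, so \eqref{eq:problem} is feasible.

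\begin{theorem}\label{thm:cool}
Let $m\geq2$ and $n\geq\max\{16m,100\}$. For the above system, every $\epsilon>nm$, and every deterministic schedule $\infty\geq T_1\geq T_2\geq\cdots>0$, the chain \eqref{eq:metro} satisfies
\begin{equation}\label{eq:cool}
\Pr(\tau\leq t)\leq t\cdot2^{4m^2-nm}+(7m/n)^m+2^{-n/2}
\end{equation}
for all $t\geq1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cool}.
\end{proof}

The schedule may depend on the system. The theorem covers all parameter choices in~\cite[Algorithm~3]{joseph}, as well as the logarithmic schedules of Hajek~\cite{hajek88}. For $m=\lfloor n/16\rfloor$, a constant success probability requires $2^{\Omega(n^2)}$ steps. For $2\leq m=o(n)$, it requires $|\bb{B}|^{1-o(1)}$ steps.

The latter exponent is sharp. At infinite temperature the chain is the simple random walk on $\bb{B}$. On every feasible system with $\Bb\in\bb{B}$, it visits an optimal pattern within $N|\bb{B}|$ expected steps. So, in the worst case, no cooling schedule improves on the exponent obtained by accepting every proposal.

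\section{Conclusion}
We showed that admissible searches can need $2^{(1/2-o(1))nm}$ steps to find a controllable input pattern when $m\to\infty$ and $m=o(n/\log n)$. For the chain of~\cite{joseph} with a fixed cooling schedule and $2\leq m=o(n)$, the constant is exactly $1$ in place of $1/2$. A method with a substantially better guarantee must leave the class in Definition~\ref{def:adm}, for example by changing whole columns or by searching over runs. We do not know whether $1/2$ is the best constant for admissible searches. Other open questions are whether similar bounds hold for state patterns without $?$ entries, and for the time to reach an optimum when $m\geq n$.

\appendices
\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}
For each test, enumerate the ordered lists of at most $m$ pairs (input column, pivot) with distinct columns. There are at most $(N+1)^m$ lists. Simulate a list by alternately exhausting the forces of the state columns and coloring the next pivot. Keep it if each pivot is white at its turn and all rows end up black. A kept list prescribes, in each of its columns, a star at the pivot and zeros in the other rows that are white at that turn.

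For each pair of kept lists, one per test, whose prescriptions agree, impose them on $\Bb$ and leave all other entries unchanged. The result is controllable by Theorem~\ref{thm:jia}. Conversely, a controllable pattern obeys the prescriptions of its own runs, so it is at least as far from $\Bb$ as one of these candidates. The closest candidate is therefore optimal.

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}
Let $P^\circ=\{p_4,\ldots,p_k\}$, and define
\begin{align*}
O_1&=U\cup\{b\},& G_1&=P,& F_1&=P,\\
O_2&=V,& G_2&=R,& F_2&=R\cup\{p_2,p_3\}.
\end{align*}
The diagonal of $\cl{Q}(\Ab)$ is $*$ on $P\cup V$ and $?$ elsewhere. The state columns of test $\nu$ have the following properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=0.9cm]
\item They color $O_\nu$ from the all-white start. None of them can force when the black set is $O_\nu\cup Y$ with $Y\subseteq F_\nu$ and $G_\nu\not\subseteq Y$.
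\item They color $D$ once $O_\nu$ and any row outside $O_\nu\cup F_\nu$ are black. In particular, a closed set contains all or none of $D$.
\item In test 1, they color $R$ once $P$ is black. In test 2, they color $P^\circ$ once $V\cup D$ is black.
\item They have no star in $P\cup V$ in test 1, and no star in $R\cup U$ in test 2.
\end{enumerate}
For (P1), in test 1, column $p_1$ forces $b$, and then each $u_i$ forces itself. In test 2, each $v_i$ forces itself. At the stated black sets, each column of Table~\ref{tab:A} has no white star, or two white stars, or a white $?$. For (P2), any row of $D$ colors the whole cycle $D$. In test 1, a black $r_i$ leads to $r_h$, and then column $p_3$ forces $d_1$. A black $v_i$ lets column $p_{i+3}$ force $d_1$, and this column exists because $k\geq h+3$. In test 2, a black $p_1$ or $u_i$ forces $b$, and a black row of $P^\circ\cup\{b\}$ forces $d_1$. Properties (P3) and (P4) are read directly from the table.

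\subsection{Controllable Patterns}
\begin{lemma}\label{lem:feasible}
A controllable pattern exists, and every controllable pattern in $\bb{B}$ vanishes on $D$.
\end{lemma}
\begin{proof}
Take $k$ columns with stars $\{p_i,u_i\}$ and $h$ columns with stars $\{v_i,r_i\}$. Test 1 colors $b,U,P,R,D,V$ in this order. Test 2 colors $V,R,p_2,u_2,b,D$, then the rest of $P$, and then the rest of $U$. So this pattern is controllable.

Now take runs $\rho_1,\rho_2$ of the two tests for any controllable pattern. By (P4) and counting, each input column has one pivot in each run. These pivots form $P\cup V$ in $\rho_1$ and $R\cup U$ in $\rho_2$. Thus, in $\rho_1$, the rows of $R$ are forced by their own state columns, which happens only after $P$ is black. The $k$ columns with a pivot in $P$ therefore vanish on $R$, and their other pivots form $U$. The remaining $h$ columns have their pivots in $V$ and $R$.

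In $\rho_1$, a column of the second kind must wait for its star in $R$ to turn black. So the first $k$ input forces color $P$. In $\rho_2$, a column of the first kind must wait for its star in $P$. By (P1), the first $h$ input forces then color $R$. Again by (P1), $D$ is white during all these $m$ forces, so every column vanishes on $D$.
\end{proof}

\subsection{Unprotected Columns}
Let $z_j$ be the number of stars of input column $j$ in $D$. Call the column \emph{light} if $z_j\leq1$. Call it \emph{free} if $z_j\geq1$ and every flip adding a star to it in $D$ is improving. Every column with $z_j\geq2$ is free. Indeed, it cannot force while $D$ is white, and its entries in $D$ are irrelevant when $D$ is black. By (P2), the added star does not change the closed sets.

\begin{lemma}\label{lem:leak}
Let $L=10m+8$, and suppose that $\cl{B}\in\bb{B}$ has at least $k+9$ and at most $m-1$ light columns. Then some sequence of at most $L$ improving flips leads to a pattern with a free light column. Each flip either lies outside $D$ or raises some $z_j$ from $0$ to $1$.
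\end{lemma}
\begin{proof}
Say that a set $K$ of input columns \emph{covers} test $\nu$ if $D\subseteq X_\nu(K)$ or $X_\nu(K)=X_\nu$. A superset of a cover is a cover. For every pattern, each test has a cover of size at most $|F_\nu|+1\leq k+1$. To obtain it, take the input columns of a run up to and including the first force outside $O_\nu\cup F_\nu$, and apply (P2). If there is no such force, take all input columns of the run. Steps 1 and 2 reduce one of the two covers to at most five columns.

\emph{Step 1: Openings and trimming.} Fix runs $\rho_1,\rho_2$. By (P1), $\rho_\nu$ first colors $O_\nu$. It then uses only input columns until one of three things happens:
\begin{itemize}[leftmargin=0.4cm]
\item it \emph{escapes}: a row outside $F_\nu$ is forced;
\item it \emph{completes}: the last white row of $G_\nu$ is forced;
\item it \emph{stalls}: the run ends before either event.
\end{itemize}
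These input forces, including the last one, form the \emph{opening} of $\rho_\nu$. A column used in an opening has no star in $D$, except possibly its pivot in that opening.

The runs cannot both complete. Otherwise, the $k$ columns forcing $P$ in $\rho_1$ vanish on $R\cup D$. They then differ from the $h$ columns forcing $R$ in $\rho_2$, which also vanish on $D$. All $m$ columns would be light.

To \emph{trim} a column of an opening, repeatedly delete one of its stars that is not its pivot in either run. After each deletion, both sequences of forces remain valid, and we extend them to runs of the new pattern. No black row is lost, and the deleted star lies outside $D$. So trimming uses at most $2m+1$ improving flips. Afterwards, each star of the column is its pivot in one of the runs.

Suppose that $\rho_\nu$ escapes through column $j_0$ with pivot $x_0$. Trim $j_0$. If it retains a second star $x_1\notin O_\nu$, then $x_1$ was black when $j_0$ forced in $\rho_\nu$. So $x_1\in F_\nu$ is the pivot of an earlier column $j_1$ of the opening. Trim $j_1$ and continue, until some column $j_s$ has no star outside $O_\nu\cup\{x_s\}$. Then $X_\nu(\{j_0,\ldots,j_s\})$ contains $x_s,\ldots,x_0$, and hence $D$. We call this cover the \emph{chain} of $\rho_\nu$. The rows $x_1,\ldots,x_s$ are distinct members of $F_\nu$, and each is the pivot of an input column in the \emph{other} run.

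\emph{Step 2: A small cover.} Four cases remain.

(a) \emph{$\rho_1$ escapes.} By (P2) and (P3), once one row of $P^\circ$ is black in $\rho_2$, the state columns color all of $P^\circ$. So at most four rows of $P$ are input pivots of $\rho_2$, and the chain of $\rho_1$ has at most five columns.

(b) \emph{$\rho_1$ stalls.} If the opening of $\rho_2$ has no pivot in $R$, it stalls or escapes using at most three columns, and these cover test 2. Otherwise, trim a column of this opening with pivot $r\in R$. Row $r$ is white throughout $\rho_1$, and only this column changes. So any extension of $\rho_1$ begins with this column forcing $r$. The column thus ends with the single star $r$, and it covers test 1 by (P2).

(c) \emph{$\rho_1$ completes and $\rho_2$ stalls.} Trim the column that forces $p_4$ in $\rho_1$. As in (b), it ends with the single star $p_4$, and it covers test 2.

(d) \emph{$\rho_1$ completes and $\rho_2$ escapes.} By (P3), no row of $R$ is an input pivot of $\rho_1$. So the chain of $\rho_2$ has at most three columns.

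After at most $5(2m+1)$ improving flips, we therefore have a set $K$ of at most $k+6$ columns that covers both tests. At least three light columns lie outside $K$.

\emph{Step 3: A free light column.} Adding a star in $D$ to a column outside $K$ is improving. Indeed, the new black set of test $\nu$ contains $X_\nu(K)$, which suffices if $X_\nu(K)=X_\nu$. Otherwise, it contains $D$. It is then also closed for the old pattern, so it contains the old black set.

Take a light column $j\notin K$. If $z_j=1$, it is free. If $z_j=0$, add one star to it in $D$. If $K$ still covers both tests, column $j$ is now free. If $K$ no longer covers test $\nu$, then $X_\nu(K)$ is disjoint from $D$ and has ceased to be closed. So $j$ forces its new star, and $D\subseteq X_\nu(K\cup\{j\})$. In this case, add $j$ to $K$ and take another light column. This happens at most once per test, so three columns and three flips suffice.
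\end{proof}

\subsection{The Potential}
We finish with a drift argument, a technique that goes back to Hajek~\cite{hajek82}. Let $\bar z=\lfloor\ell/2\rfloor$ and
\[
g(z)=\sum_{z\leq y<\bar z}\frac{y}{(\ell-y)\binom{\ell}{y}}.
\]
Then $g$ is nonincreasing, $g(0)=g(1)\geq\ell^{-2}$, and $g(z)=0$ for $z\geq\bar z$. Also, $g(z)\leq\ell/\binom{\ell}{z}$. Define
\[
M=2^\ell N^{-L-4},\qquad\Phi(\cl{B})=\prod_{j=1}^m\bigl(1+Mg(z_j)\bigr).
\]
A light column contributes the factor $H=1+Mg(1)$, and $\Phi(\Bb)=1$. Since $N^{2m-14}\geq2^{3m+2}$ and $2^n\geq N^{12m}$,
\begin{equation}\label{eq:H}
Mg(1)\geq\frac{2^{n-2m-1}}{N^{10m+14}}\geq2^{m+1}\frac{2^n}{N^{12m}}\geq1.
\end{equation}

Condition on the past, and consider a column with $z_j=z$. Deletions of its stars in $D$ contribute at most
\[
\frac{z}{N}\bigl(g(z-1)-g(z)\bigr)=\frac{z-1}{N\binom{\ell}{z}}
\]
to the expected change of $g(z_j)$ if $1\leq z\leq\bar z$, and nothing otherwise. Additions never increase $g(z_j)$. If the column is free and $z<\bar z$, all additions are accepted, and they contribute $-z/(N\binom{\ell}{z})$. The total for such a column is at most $-g(z)/(N\ell)$.

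Since all columns with $z\geq2$ are free, only those with $z=\bar z$ can have a positive expected change. Together, they increase $\Phi$ in expectation by a fraction of at most
\[
\frac{m\bar zM}{N\binom{\ell}{\bar z}}\leq nM2^{-\ell}\leq\eta:=N^{-L-3}.
\]
Call a pattern \emph{leaky} if it has a free column with $Mg(z_j)\geq1$. Let $\sigma$ be the first time at which all columns are light, so that $\sigma\leq\tau$ by Lemma~\ref{lem:feasible}. Put $\Phi_t=\Phi(\cl{B}_{\min\{t,\sigma\}})$, and let $I_t$ indicate that $t<\sigma$ and $\cl{B}_t$ is leaky. Writing $\bb{E}_t$ for expectation given the history up to time $t$, we have shown that
\[
\bb{E}_t[\Phi_{t+1}]\leq(1+\eta)\Phi_t-\frac{I_t\Phi_t}{2N\ell}.
\]
Further, $(1+\eta)^{L+1}-1\leq2(L+1)\eta\leq N^{-L}/(2N\ell)$, because $4(L+1)\ell\leq44N\leq N^2$. Iterating gives
\begin{multline}\label{eq:block}
\bb{E}_t[\Phi_{t+L+1}]\leq\Phi_t\\
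+\frac{1}{2N\ell}\Bigl(N^{-L}\Phi_t-\sum_{s=0}^{L}\bb{E}_t[I_{t+s}\Phi_{t+s}]\Bigr).
\end{multline}

Let $\Theta=2^mH^{k+8}$, and suppose that $t<\sigma$ and $\Phi_t>\Theta$. If $\cl{B}_t$ is leaky, the sum in \eqref{eq:block} is at least $\Phi_t$. If not, every column that is not light contributes a factor below $2$ to $\Phi_t$, so at least $k+9$ columns are light. The flips of Lemma~\ref{lem:leak} are then the next proposals with probability at least $N^{-L}$, and they must be accepted. They preserve $\Phi$ and the set of light columns, and they end at a pattern that is leaky by \eqref{eq:H}. In both cases, the sum is at least $N^{-L}\Phi_t$, so $\bb{E}_t[\Phi_{t+L+1}]\leq\Phi_t$.

If $\Phi_t\leq\Theta$, then \eqref{eq:block} bounds the expected increase by $\Theta$. If $t\geq\sigma$, there is no change. Hence, $\bb{E}[\Phi_{t(L+1)}]\leq1+t\Theta\leq2t\Theta$. As $\Phi_\sigma=H^m$, Markov's inequality yields
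\[
\Pr(\tau\leq t)\leq\Pr(\sigma\leq t)\leq t\,2^{m+1}H^{-(h-8)}.
\]
Finally, $h-8\geq m/2-10\geq1$, so \eqref{eq:H} gives \eqref{eq:any}.

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
The tests coincide, so we drop their index. Let $Z$ be the set of input pivots in a run of a controllable pattern. Then $|Z|\leq m$, and the state columns color everything once $Z$ is black. The search makes repeated attempts. Each starts from the current pattern with $K=\emptyset$ and maintains $|K|\leq|Z\cap X(K)|$. Until $X(K)$ contains all rows, we have $Z\not\subseteq X(K)$, and hence $|K|<m$.

A stage of an attempt waits until some column $j\notin K$ has at most one star outside $X(K)$. While waiting, it accepts all flips in columns outside $K$, and only improving flips in columns of $K$. During this time, $X=X(K)$. By Lemma~\ref{lem:nested}, a flip in $K$ that removes a row from $X(K)$ replaces it by a proper subset. That subset is closed for the whole pattern, so the flip is not improving and is rejected. Thus, $X(K)$ loses no row. Any fixed column outside $K$ performs a random walk on $\{0,*\}^n$ that moves with probability $1/m$ per step. The wait ends by the time this column vanishes, so its mean is at most $N2^n$.

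Next, choose $y\in Z\setminus X(K)$. At most two flips make $y$ the only star of $j$ outside $X(K)$. With probability at least $N^{-2}$, they are the next proposals. The search then accepts them and adds $j$ to $K$. If a different flip is proposed, the search accepts it and starts a new attempt.

This search is admissible. Whatever the past, an attempt succeeds with probability at least $N^{-2m}$ and has mean length at most $m(N2^n+2)$. So $\bb{E}[\tau]\leq m(N2^n+2)N^{2m}$.

\section{Proof of Theorem~\ref{thm:cool}}\label{app:cool}
Both tests have the same black set $X$, so $c=\dist+2\epsilon(n-|X|)$. Let $X^\circ$ be the final black set obtained from the input columns alone, without the state columns. Then $|X^\circ|\leq m$. No state column has a star in $S$, so there are three kinds of patterns:
\begin{itemize}[leftmargin=0.4cm]
\item \emph{controllable}, with $X^\circ=S$. These vanish on $D$, so there are at most $2^{m^2}$ of them;
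\item \emph{open}, with $X^\circ\subsetneq S$. Here, $X=X^\circ$;
\item \emph{trapped}, with $X^\circ\cap D\neq\emptyset$. Here, $D\subseteq X$, but too few columns remain to color $S$.
\end{itemize}
By Lemma~\ref{lem:nested} and $|X^\circ|\leq m$, no flip joins a trapped pattern to a controllable one. A trapped pattern is cheaper than an adjacent open pattern by at least $2\epsilon(n-2m)$.

Put $\beta_s=1/T_s$ and $\gamma=m/(2\epsilon)$, so that $2\gamma N<m$. Call step $s$ \emph{hot} if $\beta_s\leq\gamma$, and \emph{cold} otherwise. All hot steps precede all cold ones. A cold step leaves the set of trapped patterns with probability at most
\begin{equation}\label{eq:exit}
e^{-m(n-2m)}\leq2^{-N}.
\end{equation}

\emph{Step 1: The first $t_0=N^3$ steps.} Consider the chain \eqref{eq:metro} with cost $\dist$ alone. At step $s$, it accepts $0\to*$ always, and $*\to0$ with probability $x=e^{-\beta_s}$. Its law is invariant under permutations of the entries. Let $q_i$ be the probability that $i$ specified entries are all zero, and let primes denote values after one step. Then
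\begin{align*}
q_i'&=(1-i/N)q_i+(i/N)\,x\,(q_{i-1}-q_i)\\
&\leq(1-2i/N)q_i+(i/N)q_{i-1}.
\end{align*}
By induction, $q_i\leq2^{-i}$ at all times for $i\leq n\leq N/2$. So the probability that some column has at most two stars before time $t_0$ is at most
\begin{equation}\label{eq:burn}
t_0\,m\binom{n}{2}2^{2-n}\leq N^52^{-n}.
\end{equation}
Outside this event, all states and proposals up to time $t_0$ have $X=\emptyset$, and this chain can be coupled to equal the true one. At the price of \eqref{eq:burn}, we may thus use it for the first $t_0$ steps and count only entries into the controllable set after $t_0$. In particular, we may assume $t>t_0$.

\emph{Step 2: The law at time $t_0$.} We claim that, if the first $t_0$ steps are hot, then
\begin{equation}\label{eq:flat}
\Pr(\cl{B}_{t_0}=\cl{B})\leq2e^m2^{-N}\quad\text{for all }\cl{B}\in\bb{B}.
\end{equation}
Encode $*$ as $1$ and $0$ as $-1$, and let $a_i$ be the expected product of $i$ specified entries. With $y_i=\binom{N}{i}|a_i|$, Fourier inversion on the cube bounds the left side of \eqref{eq:flat} by $2^{-N}\sum_{i=0}^Ny_i$. One step gives
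\[
a_i'=\Bigl(1-\frac{i(1+x)}{N}\Bigr)a_i+\frac{i(1-x)}{N}a_{i-1}.
\]
Let $1\leq i<N$ and $\mu_i=\min\{i,N-i\}/N$. Since $1-x\leq\gamma$,
\[
y_i'\leq(1-\mu_i)y_i+\gamma\,\frac{N-i+1}{N}\,y_{i-1}.
\]
The last coefficient is at most $1$, and also at most $2\gamma N\mu_i/i\leq m\mu_i/i$. So the excesses $w_i=\max\{0,y_i-m^i/i!\}$ satisfy $w_0=0$ and $w_i'\leq(1-1/N)w_i+w_{i-1}$. The sum $\sum_{i=1}^{N-1}(2N)^{-i}w_i$ starts below $1$ and contracts by a factor $1-1/(2N)$ per step. At time $t_0$, therefore, $\sum_{i=1}^{N-1}w_i\leq(2N)^Ne^{-N^2/2}\leq1$. As $y_N\leq1$, we get $\sum_{i=0}^Ny_i\leq e^m+2$, which proves \eqref{eq:flat}.

\emph{Step 3: Later hot steps.} Let $t_1$ be the last hot step in $(t_0,t]$, or $t_1=t_0$ if there is none. Suppose that $t_1>t_0$. The measure
\[
\pi_s(\cl{B})=2e^m2^{-N}\exp\bigl(\beta_s[N+2\epsilon n-c(\cl{B})]\bigr)
\]
is invariant under step $s>t_0$ by detailed balance. It is nondecreasing in $s$, because the bracket is nonnegative. By \eqref{eq:flat} and induction, for $t_0\leq s\leq t_1$,
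\begin{equation}\label{eq:dom}
\Pr(\cl{B}_s=\cl{B})\leq\pi_s(\cl{B})\leq2e^{3m/2+m|X|}\,2^{-N}.
\end{equation}
The controllable set can be entered only from an open pattern, which has $|X|\leq m-1$. Each controllable pattern has $N$ neighbors, and each of them proposes it with probability $1/N$. So a step in $(t_0,t_1]$ enters the controllable set with probability at most
\begin{equation}\label{eq:flux}
2^{m^2}\cdot2e^{3m/2+m(m-1)}\,2^{-N}\leq2^{4m^2-N}.
\end{equation}
Also, an open pattern with $|X|=i$ has at least $i$ columns that vanish on $D$. By \eqref{eq:dom}, the probability that $\cl{B}_{t_1}$ is open with $X\neq\emptyset$ is at most
\begin{equation}\label{eq:partial}
2e^{3m/2}\sum_{i\geq1}\bigl(me^m2^{m-n}\bigr)^i\leq2^{7m-n}.
\end{equation}

\emph{Step 4: Avoiding the trap.} Suppose that the chain starts at time $t_1$ from a law invariant under row permutations. We claim that it reaches a controllable pattern before any trapped one with probability at most $1/\binom{n}{m}$.

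Drive a reference chain with the same initial pattern and random choices, but with the cost $\dist+2\epsilon(n-|X^\circ|)$. Let $\Gamma$ be the union of the sets $X^\circ$ of its initial pattern and of all its proposals so far. Stop when $|\Gamma|\geq m$. The reference cost is invariant under row permutations, so this chain stops with $\Gamma=S$ with probability at most $1/\binom{n}{m}$.

At an open pattern, the true chain accepts every trapped proposal. On the event in the claim, it therefore sees only sets $X^\circ\subseteq S$ until it becomes controllable. The two costs agree on open patterns, so the two chains make the same proposals up to the stopping time, and then $\Gamma=S$. This proves the claim.

\emph{Step 5: Summing up.} If $t_1=t_0$, Step 4 applies directly. If $t_1>t_0$, then on the patterns with $X=\emptyset$, the law of $\cl{B}_{t_1}$ is at most $2e^{3m/2}$ times the uniform law by \eqref{eq:dom}, and we apply Step 4 to the uniform law. Apart from the events in \eqref{eq:burn} and \eqref{eq:partial}, any other way to succeed requires a hot step that enters the controllable set or a cold step that leaves the trapped set. By \eqref{eq:flux} and \eqref{eq:exit},
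\[
\Pr(\tau\leq t)\leq t\,2^{4m^2-N}+\frac{2e^{3m/2}}{\binom{n}{m}}+\frac{N^5+2^{7m}}{2^n}.
\]
The second term is at most $(7m/n)^m$, since $\binom{n}{m}\geq(n/m)^m$ and $m\geq2$. The third is at most $2^{-n/2}$, since $m\leq n/16$ and $n\geq100$. This proves \eqref{eq:cool}.

\end{document}
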